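# On the joint limit of vanishing inertia and viscosity in Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscous Cahn–Hilliard system with an inertial term $\alpha\partial_{tt}\mu$ when $\alpha$ and the viscosity $\tau$ vanish together, in the range $\tau^3\ll\alpha\ll\tau$. Sending first $\alpha$ and then $\tau$ to zero leads to the Cahn–Hilliard equation. We show that the joint limit is in general a different equation. The order parameter develops time oscillations of order one, whose amplitude is the ground state of a Ginzburg–Landau functional. Its weak limit solves a Cahn–Hilliard equation with a new, nonlocal free energy.

The result holds in smooth three-dimensional domains, for large data satisfying one nondegeneracy condition, and for potentials whose fourth derivative lies between two positive constants. It is valid for every control as long as the limiting amplitude does not become positive after having vanished. Along sequences with $\tau_n\ln n\to0$, it is valid on arbitrary time intervals for almost every member of a family of arbitrarily small perturbations of the control. When the first condition holds for all admissible controls, we also identify the limit of optimal control problems with a distributed tracking cost.

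## 1. Introduction

Throughout, $\Omega\subset\mathbb R^3$ is a smooth, bounded, connected domain and $T>0$. We write $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$, and we consider the system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=0\quad\text{in }Q,\tag{1.1}$$

$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q,\tag{1.2}$$

$$\gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\quad\text{on }\Sigma,\tag{1.4}$$

$$\mu(0)=\mu_0,\quad\partial_t\mu(0)=\nu_0,\quad\varphi(0)=\varphi_0,\quad w(0)=w_0\quad\text{in }\Omega.\tag{1.5}$$

Here $\varphi$ is the order parameter, $\mu$ is the chemical potential, and $w$ is a forcing generated by the control $u$. The model case for the potential is $f_{\rm reg}(r)=\frac14(r^2-1)^2$.

Colli and Sprekels introduced this relaxation in [5] and studied its optimal control in [6]. They proved that, for fixed $\tau>0$, states and optimal controls converge as $\alpha\searrow0$ to those of the viscous Cahn–Hilliard system. Tumor growth versions, again with fixed $\tau$, are treated in [7, 8]. A subsequent passage $\tau\searrow0$ (cf. [9]) gives the Cahn–Hilliard equation

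$$\partial_t\varphi=\Delta\bigl(-\Delta\varphi+f'(\varphi)-w\bigr).\tag{1.6}$$

Both $\alpha$ and $\tau$ are meant to be small, so one wants to know whether (1.1)–(1.5) approximates (1.6) when they vanish together. If the inertial term is $\alpha\partial_{tt}\varphi$ and is dominated by the viscosity, such an approximation does hold [10]. For (1.1) the question has, to our knowledge, not been studied. The estimates of [5, 6] do not apply, since they rest on Gronwall's lemma with a rate of order $1/\tau$.

We determine the limit in the range $\tau^3\ll\alpha\ll\tau$, which contains every path $\alpha=\tau^p$ with $1<p<3$. Under the hypotheses of Theorem 2.2, we have for $t>0$

$$\varphi(x,t)=\Phi(x,t)+\rho(x,t)\cos\theta(t)+o(1),$$

with a rapidly rotating phase $\theta$. For $f=f_{\rm reg}$, the pair $(\Phi,\rho)$ solves, with zero Neumann conditions,

$$\partial_t\Phi=\Delta\Bigl(-\Delta\Phi+\Phi^3-\Phi+\tfrac32\rho^2\Phi-w\Bigr),\qquad-\Delta\rho+(3\Phi^2-1)\rho+\tfrac34\rho^3=0.\tag{1.7}$$

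Here $\rho(t)$ is the positive solution of the second equation if there is one, and zero otherwise. The system (1.7) contains neither $\alpha$ nor $\tau$ and does not depend on the path. The oscillations are absent from the data and are created by the system itself.

The additional term in (1.7) is present precisely when $-\Delta+f''(\Phi)$ has a negative eigenvalue. In a convex domain, this is so at every nonconstant state from which the unforced Cahn–Hilliard flow does not decrease the variance of $\varphi$. Thus the relaxed system departs from (1.6) in the very situation that (1.6) is meant to describe, namely phase separation.

Ginzburg–Landau equations coupled to a conservation law are known as amplitude equations near a weak instability; see [18] and, for a rigorous theory near a Hopf instability, [11]. Here the solutions are not small, and they must be followed over times of order $1/\tau$ on the scale of the amplitude equation.

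The proof has three main parts:

- an $H^2$ bound that is uniform in both parameters;
- an averaging argument on time windows of length $O(\tau)$, which uses the filtering idea of [20];
- an invariant cone argument showing that the oscillations do start, and that they select the ground state.

Oscillations that have to start at a positive time raise a further difficulty, because slow passage through a Hopf bifurcation can be delayed [19, 13]. Noise is known to shorten bifurcation delays [1]. We remove the delay for almost every control, in the spirit of prevalence [15].

Section 2 contains the assumptions and the results. The limit problem is solved in Section 3. Section 4 provides the uniform estimates and the fast dynamics, and Section 5 treats the onset of the oscillations. In Section 6, we pass to the limit in the states and in the optimal controls.

We use the spaces

$$H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\},\quad Y:=V\cap C^0(\overline\Omega),$$

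and the same symbols for their complexifications. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The operator $A$ is $-\Delta$ with zero Neumann condition. Its eigenvalues are $\lambda_k$, its orthonormal eigenfunctions are $e_k$, and $v_k:=(v,e_k)$. For $v\in V^*$ with zero mean, $\|v\|_*^2:=\langle v,A^{-1}v\rangle$. We abbreviate $\mathcal M[\,\cdot\,]:=\frac1{2\pi}\int_0^{2\pi}\cdot\;d\theta$. Constants $C$ never depend on $\alpha$ or $\tau$. We often use that, on bounded subsets of $W$, convergence in $V^*$ implies convergence in $Y$.

## 2. General assumptions and main results

**(A1)** $f\in C^4(\mathbb R)$, and $c_0\le f^{(4)}\le c_1$ with constants $c_0,c_1>0$.

**(A2)** $\gamma>0$, $\mu_0,\varphi_0\in W$, $\nu_0\in V$, and $w_0\in L^\infty(\Omega)$. All controls belong to $\mathcal U_R:=\{u:\|u\|_{L^\infty(Q)}\le R\}$ for some fixed $R>0$.

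We recall the following from [5, Thms. 2.2–2.5] and [6, Sect. 2]. Let $\alpha,\tau\in(0,1]$, and let the potential be a $C^3$ function on $\mathbb R$ with second derivative bounded below. Under (A2), the system (1.1)–(1.5) has a unique solution with

$$\begin{aligned}\mu&\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W),\\ \varphi&\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W).\end{aligned}\tag{2.1}$$

Moreover, $u\mapsto\varphi$ is continuous from $L^2(Q)$ into $C^0([0,T];H)$. By (1.3), $w$ is bounded in $W^{1,\infty}(0,T;L^\infty(\Omega))$, uniformly on $\mathcal U_R$.

For $v\in Y$, let $\ell(v)<\ell_2(v)$ be the two lowest eigenvalues of $A+f''(v)$. Both depend continuously on $v$ in the maximum norm.

**(A3)** The sequences $\alpha_n,\tau_n\in(0,1]$ satisfy

$$\varepsilon_n:=(\alpha_n/\tau_n)^{1/2}\to0,\qquad\beta_n:=(\tau_n^3/\alpha_n)^{1/2}\to0.$$

**(A4)** If $\ell(\varphi_0)<0$, and $\chi$ is the positive eigenfunction belonging to it, then

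$$\bigl(\mu_0+w_0+\Delta\varphi_0-f'(\varphi_0),\chi\bigr)\ne0.$$

Note that $\tau_n=\varepsilon_n\beta_n\to0$. Since $\chi>0$, condition (A4) excludes just one value of an additive constant in $\mu_0$.

For $r\in\mathbb R$ and $\sigma\ge0$, we put

$$F(r,\sigma):=\mathcal M\bigl[f(r+\sqrt\sigma\cos\theta)\bigr],\qquad g:=\partial_rF,\qquad h:=4\partial_\sigma F.$$

For $f_{\rm reg}$, we have $g=r^3-r+\frac32r\sigma$ and $h=3r^2-1+\frac34\sigma$. For real $v\in Y$ and complex $Z\in V$, we define

$$\mathcal E(v,Z):=\int_\Omega\Bigl(\tfrac12|\nabla v|^2+\tfrac14|\nabla Z|^2+F(v,|Z|^2)\Bigr),\qquad E(v):=\mathcal E(v,0),\qquad\mathcal F(v):=\min_Z\mathcal E(v,Z).$$

Thus $E$ is the usual free energy, and $\mathcal F$ is the *effective free energy*. By Lemma 3.1 below, the minimum is attained at a unique nonnegative function $\rho[v]$, which vanishes if and only if $\ell(v)\ge0$. With $\Gamma(v):=g(v,\rho[v]^2)$, the *effective problem* is

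$$\partial_t\Phi+A\mu^0=0,\qquad\mu^0=A\Phi+\Gamma(\Phi)-w,\qquad\Phi(0)=\varphi_0.\tag{2.2}$$

**Theorem 2.1.** *Assume (A1) and (A2). For every $u\in\mathcal U_R$, problem (2.2) has a unique solution with $\Phi\in C^0([0,T];Y)\cap L^2(0,T;W)\cap H^1(0,T;V^*)$ and $\mu^0\in L^2(0,T;V)$. The functions $\Phi$, for $u\in\mathcal U_R$, form a relatively compact subset of $C^0([0,T];Y)$. If $w=0$, then $\mathcal F(\Phi(t))\le\mathcal F(\varphi_0)$ for all $t$.*

We consider two settings. The first one rests on the condition

$$\{t\in[0,T]:\ell(\Phi(t))<0\}\ \text{ is empty or an interval containing }0.\tag{2.3}$$

By Theorem 2.1, it holds for all $u\in\mathcal U_R$ if $\ell(\varphi_0)\ne0$ and $T$ is small.

For the second setting, let $\{\xi_j\}_{j\ge1}$ enumerate the rationals in $(0,T)$, and let $\mathbb P$ be the uniform product probability on $[-1,1]^{\mathbb N}$. Given any $u^*$ and any $\varsigma>0$ with $\|u^*\|_{L^\infty(Q)}+\varsigma(\gamma+T)\le R$, we set

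$$u^\omega(x,t):=u^*(x,t)+\varsigma\sum_{j\ge1}2^{-j}\omega_j\,(\gamma+t-\xi_j)\,\mathbf 1_{\{t>\xi_j\}},\qquad\omega\in[-1,1]^{\mathbb N}.\tag{2.4}$$

Our main result reads as follows.

**Theorem 2.2.** *Assume (A1)–(A4). Let $(\mu_n,\varphi_n,w_n)$ solve (1.1)–(1.5) for $\alpha_n,\tau_n,u_n$. Let $\Phi$ solve (2.2) for $u$, and put $\rho(t):=\rho[\Phi(t)]$. Suppose that either*

*(a) $u_n\to u$ weakly star in $L^\infty(Q)$, and (2.3) holds; or*

*(b) $\tau_n\ln n\to0$ and $u_n=u=u^\omega$, where $\omega$ lies outside a suitable $\mathbb P$-null set.*

*Then*

$$\varphi_n\to\Phi\ \text{ weakly star in }L^\infty(0,T;W),\qquad\mu_n\to\mu^0\ \text{ in }\mathcal D'(Q).\tag{2.5}$$

*There are functions $\theta_n:[0,T]\to\mathbb R$ such that, for every $t_0\in(0,T)$,*

$$\sup_{[t_0,T]}\Bigl(\|\varphi_n-\Phi-\rho\cos\theta_n\|_Y+\|\varepsilon_n\mu_n+\rho\sin\theta_n\|_{V^*}\Bigr)\to0.\tag{2.6}$$

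*Moreover, for every continuous function $B:\mathbb R\to\mathbb R$,*

$$B(\varphi_n)\to\mathcal M\bigl[B(\Phi+\rho\cos\theta)\bigr]\quad\text{weakly star in }L^\infty(Q),\tag{2.7}$$

*and*

$$\limsup_{n\to\infty}\|\varphi_n\|_{C^0(\overline Q)}\le\max_{\overline Q}\,(|\Phi|+\rho).\tag{2.8}$$

In particular, $\iint_Q|\varphi_n-\Phi|^2\to\frac12\iint_Q\rho^2$. Hence $\varphi_n$ converges strongly in $L^2(Q)$ if and only if $\ell(\Phi(t))\ge0$ for all $t$, and in that case $\Phi$ solves (1.6).

The next statement shows that the other case is not exceptional. Recall that solutions of (1.6) with $w=0$ satisfy

$$\frac12\frac d{dt}\|\varphi\|^2=-\mathcal D(\varphi),\qquad\mathcal D(v):=\int_\Omega\bigl(|\Delta v|^2+f''(v)|\nabla v|^2\bigr).$$

**Theorem 2.3.** *Assume (A1) and (A2).*

*(i) If $\Omega$ is convex, $\varphi_0$ is not constant, and $\mathcal D(\varphi_0)\le0$, then $\ell(\varphi_0)<0$.*

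*(ii) If $f=f_{\rm reg}$, $\ell(\varphi_0)<0$, and $\varphi_0$ changes sign, then $\Phi$ does not solve (1.6) on any interval $(0,t_0)$.*

*(iii) Let $\Omega$ be convex and $w=0$, and let $v_*$ be a nonconstant minimizer of $E$ with prescribed mean value. If $\varphi_0$ has the same mean value and is close enough to $v_*$ in $W$, then $\ell(\Phi(t))<0$ for all $t\ge0$. In particular, (2.3) holds for every $T$.*

**Remark 2.4.** Condition (A4) cannot be omitted in case (a). Stationary solutions of (1.6) with $w=0$ also solve (1.1)–(1.5) for suitable $\mu_0$ and $\nu_0=0$, even if $\rho[\varphi_0]>0$. We do not know whether case (b) holds without exceptional controls, and we make no claim outside the range (A3).

**Remark 2.5.** The logarithmic potential $f_{\log}$ of [6] has a positive fourth derivative on $(-1,1)$. For $b<1$, it therefore agrees on $[-b,b]$ with some $f$ satisfying (A1). Suppose that Theorem 2.2 applies to this $f$ and that $|\Phi|+\rho<b$ in $\overline Q$. By (2.8), $\varphi_n$ then solves the logarithmic system for large $n$, so the conclusions hold for $f_{\log}$. We do not treat the case in which $|\Phi|+\rho$ reaches $1$.

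## 3. The effective problem

Two integrations by parts in $\theta$ give

$$h(r,\sigma)=2\mathcal M\bigl[f''(r+\sqrt\sigma\cos\theta)\sin^2\theta\bigr],\qquad\partial_\sigma h=\tfrac13\mathcal M\bigl[f^{(4)}(r+\sqrt\sigma\cos\theta)\sin^4\theta\bigr]\in\Bigl[\frac{c_0}8,\frac{c_1}8\Bigr].\tag{3.1}$$

In particular, $h(r,0)=f''(r)$. Put $\rho_*:=1+\frac4\pi\int_{\mathbb R}(1-f'')^+$. The substitution $x=\cos\theta$ shows that

$$2\mathcal M\bigl[\min\{f''(r+\sqrt\sigma\cos\theta),1\}\sin^2\theta\bigr]\ge\tfrac12\qquad\text{for all }r\in\mathbb R,\ \sigma\ge\rho_*^2.\tag{3.2}$$

The Euler–Lagrange equation of $\mathcal E(v,\cdot)$ is

$$AZ+h(v,|Z|^2)Z=0.\tag{3.3}$$

The uniqueness part of the next lemma is classical; cf. [2].

**Lemma 3.1.** *Let $v\in Y$.*

*(i) The functional $\mathcal E(v,\cdot)$ has exactly one nonnegative minimizer $\rho[v]\in W$, and $\rho[v]\le\rho_*$. If $\ell(v)\ge0$, then $\rho[v]=0$. If $\ell(v)<0$, then $\rho[v]>0$ in $\overline\Omega$ and $\mathcal F(v)<E(v)$.*

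*(ii) Let $Z\in W\setminus\{0\}$ solve (3.3). Suppose that $\ell_2(v)>0$, or that $\operatorname{Re}(e^{i\theta}Z)$ is nonnegative and nonzero for some $\theta$. Then $Z$ belongs to the circle $\mathcal C(v):=\{e^{i\theta}\rho[v]:\theta\in\mathbb R\}$.*

*(iii) If $v,v'\in Y$ and $\|v\|_\infty,\|v'\|_\infty\le M$, then*

$$\|\rho[v]^2-\rho[v']^2\|+\|\Gamma(v)-\Gamma(v')\|\le C_M\|v-v'\|,\qquad\|\rho[v]\|_W\le C_M.\tag{3.4}$$

*The map $v\mapsto\rho[v]$ is continuous in $Y$, and $\mathcal F\in C^1(Y)$ with $\mathcal F'(v)=Av+\Gamma(v)$.*

*Proof.* The direct method gives a minimizer $Z$. By (3.1) and (3.2), $\min\{|Z|,\rho_*\}$ is a minimizer too. It solves (3.3), and thus lies in $W$.

Now let $\varrho\ge0$ be any solution of (3.3) in $W$ such that the operator $A+h(v,\varrho^2)$ is nonnegative. Since $\partial_\sigma^2F\ge c_0/32$ and $\int_\Omega(|\nabla\varrho|^2+h(v,\varrho^2)\varrho^2)=0$, we obtain for all $Z\in V$

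$$\begin{aligned}\mathcal E(v,Z)-\mathcal E(v,\varrho)&\ge\frac14\int_\Omega\bigl(|\nabla Z|^2+h(v,\varrho^2)|Z|^2\bigr)+\frac{c_0}{64}\bigl\||Z|^2-\varrho^2\bigr\|^2\\&\ge\frac{c_0}{64}\bigl\||Z|^2-\varrho^2\bigr\|^2.\end{aligned}\tag{3.5}$$

So $\varrho$ is the only nonnegative minimizer. This applies to $\varrho=0$ if $\ell(v)\ge0$. It also applies to every nonzero solution $\varrho\ge0$, because such a function is a principal eigenfunction of $A+h(v,\varrho^2)$; in particular, it is positive in $\overline\Omega$. If $\ell(v)<0$, the second variation shows that $0$ is not a minimizer. This proves (i).

In (ii), zero is an eigenvalue of $A+h(v,|Z|^2)$, and this operator dominates $A+f''(v)$. Under either hypothesis, zero is the principal eigenvalue. Hence $Z=e^{i\theta}\varrho$ with $\varrho>0$, and (3.5) gives $\varrho=\rho[v]$.

For (iii), put $\sigma:=\rho[v]^2$ and $\sigma':=\rho[v']^2$. Adding (3.5) for $v$ and for $v'$, we find

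$$\frac{c_0}{32}\|\sigma-\sigma'\|^2\le\int_\Omega\bigl(F(v,\sigma')-F(v,\sigma)+F(v',\sigma)-F(v',\sigma')\bigr)\le C_M\|v-v'\|\,\|\sigma-\sigma'\|.$$

Together with the local Lipschitz continuity of $g$ and elliptic regularity, this gives (3.4) and the continuity of $\rho[\cdot]$. The formula for $\mathcal F'$ then follows from

$$\mathcal E(v',\rho[v'])-\mathcal E(v,\rho[v'])\le\mathcal F(v')-\mathcal F(v)\le\mathcal E(v',\rho[v])-\mathcal E(v,\rho[v]).\qquad\square$$

*Proof of Theorem 2.1.* Let $(\Phi^m,\mu^m)$ be the Faedo–Galerkin approximation of (2.2) in $\operatorname{span}\{e_1,\dots,e_m\}$. By Lemma 3.1,

$$\frac d{dt}\bigl(\mathcal F(\Phi^m)-(w,\Phi^m)\bigr)+\|\nabla\mu^m\|^2=-(\partial_tw,\Phi^m).$$

We have $\mathcal F(v)\ge\frac12\|\nabla v\|^2+c\|v\|_4^4-C$ with some $c>0$, and $|\Gamma(v)|\le C(1+|v|^3)$. Therefore $\Phi^m$ is bounded in $L^\infty(0,T;V)\cap H^1(0,T;V^*)$, and $\Gamma(\Phi^m)$ is bounded in $L^\infty(0,T;H)$. By comparison, $\mu^m$ is bounded in $L^2(0,T;V)$ and $\Phi^m$ in $L^2(0,T;W)$.

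Since $\|(1+A)^{7/8}Ae^{-tA^2}\|_{\mathcal L(H)}\le Ct^{-15/16}$ on $(0,T]$, Duhamel's formula bounds $\Phi^m$ in $L^\infty(0,T;H^{7/4}(\Omega))$. All these bounds are uniform on $\mathcal U_R$. They give compactness in $C^0([0,T];Y)$ by [21, Cor. 4], and we may pass to the limit in the equation and in the energy inequality.

Finally, suppose that $\partial_tD+A^2D=-AG$ and $D(0)=0$, with $G\in L^2(0,T;H)$. Each coefficient satisfies $\frac d{dt}D_k^2\le\frac12G_k^2$, so

$$\|D(t)\|^2\le\frac12\int_0^t\|G\|^2.\tag{3.6}$$

Uniqueness follows from (3.4), (3.6), and Gronwall's lemma. $\square$

## 4. Uniform estimates and the fast dynamics

Let $M_0$ bound $\|\Phi\|_{C^0(\overline Q)}$ for all $u\in\mathcal U_R$, and put $M:=M_0+\rho_*+2$. We fix $\tilde f\in C^4(\mathbb R)$ such that:

- $\tilde f=f$ on $[-M,M]$;
- $\tilde f''\ge\min\{f'',1\}$ on $\mathbb R$;
- $\tilde f''=1$ outside a bounded interval.

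A convex combination of $f''$ and $1$ by means of a cutoff function provides such an $\tilde f''$. Then $p(r):=r-\tilde f'(r)$ is bounded, together with $p'$ and $p''$. We define $\tilde h$ by the first formula in (3.1), with $\tilde f$ in place of $f$. By (3.2), $\tilde h\ge\frac12$ for $\sigma\ge\rho_*^2$.

Until the truncation is removed in Section 6, we consider (1.1)–(1.5) with the potential $\tilde f$. We solve it on $[0,T+2]$, extending the controls by zero. We write $\varepsilon=(\alpha/\tau)^{1/2}$ and $\beta=\tau/\varepsilon$, and we introduce

$$N:=A\varphi+\tilde f'(\varphi)-w,\qquad\Psi:=\varphi+\alpha\partial_t\mu,\qquad z:=\varphi-\Psi+i\varepsilon\mu.$$

Equations (1.1) and (1.2) become $\partial_t\Psi=-A\mu$ and $\tau\partial_t\varphi=\mu-N$. Consequently,

$$\tau\partial_tz=-\frac i\varepsilon z-N+\beta A\operatorname{Im}z,\qquad\partial_t(\Psi+\tau A\varphi)=-AN.\tag{4.1}$$

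### 4.1 A priori estimates

**Lemma 4.1.** *There is a constant $K$ such that, for all $0<\alpha\le\tau\le1$, $u\in\mathcal U_R$, and $t\in[0,T+1]$,*

$$\|\varphi(t)\|_W+\|N(t)\|+\|\Psi(t)\|+\|z(t)\|\le K.$$

*Proof.* **First estimate.** Put $\Lambda_k:=1+\lambda_k$. Let $m_k$ solve $\alpha m_k''+\lambda_km_k=0$ with data $\mu_{0,k}$ and $\nu_{0,k}$, so that $|m_k(t)|\le|\mu_{0,k}|+t|\nu_{0,k}|$. The Laplace transform of the $k$-th components of (1.1) and (1.2) gives

$$\varphi_k-\varphi_{0,k}=S_k*\bigl(m_k+w_k+p(\varphi)_k-\Lambda_k\varphi_{0,k}\bigr),\qquad\widehat S_k(\zeta)=\Bigl(\tau\zeta+\Lambda_k+\frac\zeta{\alpha\zeta^2+\lambda_k}\Bigr)^{-1}.$$

For $\operatorname{Re}\zeta>0$, the last fraction has positive real part. Hence $\widehat S_k$ is a strictly proper rational function of degree at most three, bounded by $1/\Lambda_k$ in the right half-plane. We claim that

$$\int_0^\infty|S_k(t)|\,dt\le\frac6{\Lambda_k}.\tag{4.2}$$

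This is a standard inequality of systems theory (cf. [12]), whose proof we recall. The operator on $L^2(0,\infty)$ with kernel $S_k(t+s)$ is self-adjoint and has rank at most three. By Plancherel's theorem, its norm is at most $1/\Lambda_k$. Thus $S_k(t+s)=\sum_{i\le3}\sigma_iy_i(t)y_i(s)$, with continuous orthonormal functions $y_i$ and $|\sigma_i|\le1/\Lambda_k$. Taking $s=t$ and integrating yields (4.2).

Now put $|v|_r^2:=\sum_k\Lambda_k^r|v_k|^2$. The series $\sum_k\sup_t|m_k|^2$ and $\sum_k\sup_t|w_k|^2$ are uniformly bounded. Also, $\sum_k\Lambda_k^{-8/5}<\infty$ by Weyl's law. For $0\le r\le8/5$, we thus infer from (4.2) that

$$\sup_t|\varphi|_{r+2/5}^2\le C+C\sum_k\Lambda_k^{r-8/5}\sup_t|p(\varphi)_k|^2\le C+C\sup_t|p(\varphi)|_r^2.\tag{4.3}$$

All suprema here are finite by (2.1).

By interpolation, $|p(\varphi)|_{3/5}\le C(1+|\varphi|_1)^{3/5}$. So (4.3) with $r=3/5$ bounds $\sup_t|\varphi|_1$. Next, $p(\varphi)\in W$, and the Gagliardo–Nirenberg inequality gives

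$$|p(\varphi)|_2\le C\bigl(1+|\varphi|_2+\|\nabla\varphi\|_4^2\bigr)\le C\bigl(1+|\varphi|_2^{3/2}\bigr).$$

Interpolating with the bound for $|p(\varphi)|_1$, we get $|p(\varphi)|_{8/5}\le C(1+|\varphi|_2^{9/10})$. Now (4.3) with $r=8/5$ bounds $\varphi$ in $W$, and hence $N$ in $H$.

**Second estimate.** Testing $\partial_t\Psi=-A\mu$ by $\Psi$ and $\tau\partial_t\varphi=\mu-N$ by $A\varphi$, and adding, we obtain

$$\frac12\frac d{dt}\bigl(\|\Psi\|^2+\alpha\|\nabla\mu\|^2+\tau\|\nabla\varphi\|^2\bigr)=-(N,A\varphi)\le C.$$

Therefore $\Psi$ and $\alpha\partial_t\mu$ are bounded in $H$.

**Third estimate.** Let $d:=\varepsilon\tau\le1$. The mean of $\mu$ over $(t,t+d)$ differs from $\mu(t)$ by at most $Cd/\alpha=C/\varepsilon$ in $H$. Since $\mu=\tau\partial_t\varphi+N$, the norm of this mean is at most $C\tau/d+C\le C/\varepsilon$. Hence $\varepsilon\|\mu(t)\|\le C$. $\square$

### 4.2 The fast time scale

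From now on, (A3) holds and $u_n\to u$ weakly star, so that $w_n\to w$ weakly star in $L^\infty(Q)$. We omit the index $n$ in $\alpha,\tau,\varepsilon,\beta$.

By (4.1), Lemma 4.1, and Ascoli's theorem, every subsequence has a further one along which

$$\Psi_n\to\widehat\Phi\ \text{ in }C^0([0,T+1];V^*),\qquad\tilde f'(\varphi_n)\to\widehat\Gamma\ \text{ weakly star in }L^\infty(Q).$$

We fix such a subsequence. The function $\varphi_n-\Psi_n=-\varepsilon\tau\,\partial_t\operatorname{Im}z_n$ tends to zero in the sense of distributions. Hence $\varphi_n\to\widehat\Phi$ weakly star in $L^\infty(0,T+1;W)$. It follows that $\widehat\Phi$ is bounded in $W$ and continuous in $Y$, and that

$$\partial_t\widehat\Phi+A\bigl(A\widehat\Phi+\widehat\Gamma-w\bigr)=0\ \text{ on }(0,T),\qquad\widehat\Phi(0)=\varphi_0.\tag{4.4}$$

Let $T^*\in(0,T]$ be the largest time such that $\|\widehat\Phi\|_\infty\le M_0+1$ on $[0,T^*]$.

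**Lemma 4.2.** *Let $t_n\in[0,T]$ converge to $t_*$, and put $v:=\widehat\Phi(t_*)$. If $t_n/\tau$ is bounded, then $\varphi_n(t_n)\to\varphi_0$ in $Y$.*

*If $t_n/\tau\to\infty$, there are a subsequence and a function $Z:\mathbb R\to W$, with $\|Z(s)\|_W\le C$ for a fixed constant $C$, such that, locally uniformly in $s$,*

$$e^{is/\varepsilon}z_n(t_n+\tau s)\to Z(s)\ \text{ in }V^*,\qquad\varphi_n(t_n+\tau s)-v-\operatorname{Re}\bigl(e^{-is/\varepsilon}Z(s)\bigr)\to0\ \text{ in }Y.\tag{4.5}$$

*If, in addition, $t_*\le T^*$, then $|Z|\le\rho[v]$ and*

$$2Z'+AZ+h(v,|Z|^2)Z=0,\qquad\frac d{ds}\mathcal E(v,Z)=-\|Z'\|^2.\tag{4.6}$$

*In that case, $Z(s)$ converges in $Y$, along suitable sequences $s\to\pm\infty$, to solutions $Z_\pm$ of (3.3). They satisfy $\mathcal E(v,Z_+)<\mathcal E(v,Z_-)$ unless $Z$ is independent of $s$.*

We call $Z$ a *window limit* at $t_n$.

*Proof.* Suppose that $t_n/\tau\to\infty$. The functions $Z_n(s):=e^{is/\varepsilon}z_n(t_n+\tau s)$ are bounded in $H$. By (4.1),

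$$Z_n'=e^{is/\varepsilon}\bigl(-N_n+\beta A\operatorname{Im}z_n\bigr)(t_n+\tau s),\tag{4.7}$$

which is bounded in $W^*$. Ascoli's theorem gives the first limit in (4.5).

Since $\varphi_n=\Psi_n+\operatorname{Re}z_n$, the second limit holds in $V^*$. Given $s$ and $\theta$, we can choose $s_n\to s$ with $e^{-is_n/\varepsilon}=e^{i\theta}$. This shows that $\|v+\operatorname{Re}(e^{i\theta}Z(s))\|_W\le K$. So $Z$ is bounded in $W$, and the second limit holds in $Y$.

We now pass to the weak limit in (4.7), tested by $e_k$. The term containing $\beta$ disappears. So does the term containing $w_n$, because $w_n(t_n+\tau s)=w_n(t_n)+O(\tau)$. For the others, we use (4.5) and the identities

$$\mathcal M\bigl[e^{i\theta}(v+\operatorname{Re}(e^{-i\theta}Z))\bigr]=\tfrac12Z,\qquad\mathcal M\bigl[e^{i\theta}\tilde f'(v+\operatorname{Re}(e^{-i\theta}Z))\bigr]=\tfrac12\tilde h(v,|Z|^2)Z.$$

The result is the evolution equation in (4.6), with $\tilde h$ in place of $h$.

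The same argument works for $t_n=0$ on the half-line $s\ge0$. There $Z(0)=0$, since $z_n(0)=-\alpha\nu_0+i\varepsilon\mu_0$. Hence $Z\equiv0$, which proves the first assertion.

We return to the case $t_n/\tau\to\infty$. By Kato's inequality, $|Z|$ is a weak subsolution of

$$2\varrho'+A\varrho+\tilde h(v,\varrho^2)\varrho=0.\tag{4.8}$$

Therefore $y:=\|(|Z|-\rho_*)^+\|^2$ satisfies $y'\le-\frac12y$. As $y$ is bounded on $\mathbb R$, it vanishes, and so $|Z|\le\rho_*$.

If $t_*\le T^*$, then $\tilde h=h$ on the relevant range, and (4.6) follows. The solution of (4.8) starting from the constant supersolution $\rho_*$ decreases to a nonnegative solution of (3.3). By Lemma 3.1, this limit is $0$ or $\rho[v]$. Starting that solution at a time $s_0$, comparing it with $|Z|$, and letting $s_0\to-\infty$, we get $|Z|\le\rho[v]$.

Finally, $\|Z'\|^2$ is integrable on $\mathbb R$ by (4.6). Together with the bound in $W$, this gives the statements about $Z_\pm$. $\square$

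## 5. Onset of the oscillations

We measure the distance from the ground state by the continuous function

$$D_n(t):=\operatorname{dist}_{V^*}\bigl(z_n(t),\mathcal C(\widehat\Phi(t))\bigr).$$

The circles are invariant under rotation. Hence, for every window limit,

$$D_n(t_n+\tau s)\to\operatorname{dist}_{V^*}\bigl(Z(s),\mathcal C(v)\bigr)\quad\text{locally uniformly in }s.\tag{5.1}$$

Let $I$ be a connected component of $\{t\in[0,T^*]:\ell(\widehat\Phi(t))<0\}$. We call $I$ *active* if, for every $t_*\in I\setminus\{0\}$, every subsequence has a further one along which there are times $t_n^0$ with

$$t_n^0\to a\in I,\qquad a<t_*,\qquad t_n^0/\tau\to\infty,\qquad D_n(t_n^0)\to0.\tag{5.2}$$

By (5.1) and a diagonal argument, (5.2) is available as soon as some window limit at times $t_n\to a$, with $a\in I$ and $a<t_*$, has $Z_+\in\mathcal C(\widehat\Phi(a))$.

### 5.1 A linear instability lemma

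Time derivatives of solutions and differences of solutions both lead to the linear system

$$\psi'+A\psi+U\psi=\frac\eta\varepsilon+G,\qquad\eta'=\frac{\Theta-\psi}\varepsilon,\qquad\Theta'=-\beta A\eta.\tag{5.3}$$

We consider real solutions on an interval $[0,S]$ with $\psi\in H^1(0,S;V^*)\cap L^2(0,S;V)$, $\eta\in H^1(0,S;H)\cap L^2(0,S;V)$, and $\Theta\in H^1(0,S;V^*)\cap L^2(0,S;H)$, where $\Theta$ has zero mean.

**Lemma 5.1.** *Let $U_0\in L^\infty(\Omega)$, and suppose that $A+U_0$ has the lowest eigenvalue $-\kappa<0$, with normalized positive eigenfunction $\chi$. Let $G_0\in V$, and let $\psi_0\in H$ satisfy $(\psi_0,\chi)\ne0$. Then there are $\delta,c>0$, independent of $S$, with the following property. If $\varepsilon,\beta\le\delta$, $\tau=\varepsilon\beta$, and*

$$\|U-U_0\|_\infty+\|G-G_0\|\le\delta\ \text{ on }[0,S],\qquad\psi(0)=\psi_0,\qquad\|\eta(0)\|^2+\tau^{-1}\|\Theta(0)\|_*^2\le1,$$

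*then*

$$(\psi,\chi)^2+(\eta,\chi)^2\ge c\,\bigl(e^{\kappa s/2}+\|\psi\|^2+\|\eta\|^2\bigr)\quad\text{on }[0,S].\tag{5.4}$$

*Proof.* Put $\tilde\eta:=\eta+\varepsilon G_0$. In terms of $\tilde\eta$, the forcing in the first equation is $G-G_0$, and the third equation reads $\Theta'=-\beta A\tilde\eta+\tau AG_0$. Let

$$\mathcal H:=1+\|\psi\|^2+\|\tilde\eta\|^2+\tau^{-1}\|\Theta\|_*^2.$$

Then $\|\Theta\|_*\le\delta\mathcal H^{1/2}$. When we differentiate $\mathcal H$, all terms of order $1/\varepsilon$ cancel, since $\beta/\tau=1/\varepsilon$. What remains is

$$\mathcal H'=-2\langle(A+U_0)\psi,\psi\rangle+O(\delta\mathcal H).$$

Let $-\kappa=-\kappa_1<-\kappa_2\le\dots\le-\kappa_J$ be the negative eigenvalues of $A+U_0$, with orthonormal eigenfunctions $\chi_j\in W$. Put $\kappa':=\kappa_2$ if $J\ge2$, and $\kappa':=0$ otherwise. The quantities $x_j:=(\psi-\Theta,\chi_j)$ and $y_j:=(\tilde\eta,\chi_j)$ satisfy

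$$x_j'=\frac{y_j}\varepsilon+\kappa_jx_j+O(\delta\mathcal H^{1/2}),\qquad y_j'=-\frac{x_j}\varepsilon.$$

In particular, $(\varepsilon x_jy_j)'=y_j^2-x_j^2+O(\delta\mathcal H)$. Moreover, $\mathcal H'\le2\sum_j\kappa_jx_j^2+C\delta\mathcal H$. We introduce the corrected quantities

$$q:=x_1^2+y_1^2+\varepsilon\kappa x_1y_1,\qquad P:=\mathcal H+\varepsilon\sum_j\kappa_jx_jy_j=(1+O(\delta))\,\mathcal H.$$

Since $\sum_j(x_j^2+y_j^2)\le(1+C\delta)P$, we find

$$q'=\kappa q+O(\delta P),\qquad P'\le\sum_j\kappa_j(x_j^2+y_j^2)+C\delta P\le(\kappa-\kappa')q+\kappa'P+C\delta P.$$

For small $\delta$, the ratio $X:=q/P$ takes values in $[0,2]$ and satisfies

$$X'\ge(\kappa-\kappa')X(1-X)-C\delta.$$

The initial conditions give $X(0)\ge X_0$, with some $X_0\in(0,\frac12)$ independent of small $\delta$. If $\delta$ is small enough, the right-hand side is positive at $X=X_0$. Hence $X\ge X_0$ on $[0,S]$, and then $q'\ge\frac\kappa2q$. Since $(\psi,\chi)^2+(\eta,\chi)^2=q+O(\delta P)$, the estimate (5.4) follows. $\square$

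### 5.2 The initial layer

**Lemma 5.2.** *Assume (A4) and $\ell(\varphi_0)<0$. Then the component containing $0$ is active.*

*Proof.* Consider $(\psi,\eta,\Theta)(s):=\tau\,\partial_t(\varphi_n,\varepsilon\mu_n,\Psi_n)(\tau s)$. By (2.1), this triple has the required regularity. It solves (5.3) with $U=\tilde f''(\varphi_n)$ and $G=\tau\partial_tw_n$. Its initial values satisfy

$$\psi(0)=\mu_0+w_0+\Delta\varphi_0-f'(\varphi_0),\qquad\|\eta(0)\|^2+\tau^{-1}\|\Theta(0)\|_*^2=\varepsilon^2\tau^2\|\nu_0\|^2+\tau\|\nabla\mu_0\|^2.$$

Moreover,

$$\varepsilon\psi=\operatorname{Im}z_n-\varepsilon N_n,\qquad\varepsilon\eta=-\operatorname{Re}z_n.\tag{5.5}$$

Let $\delta$ and $c$ be given by Lemma 5.1 for $U_0=f''(\varphi_0)$ and $G_0=0$. We choose $\delta_1\in(0,1)$ so small that

$$\frac{c_1\delta_1^2}{8\sqrt c}\le\frac\kappa2,$$

and that $\|v-\varphi_0\|_\infty\le\delta_1$ implies $\|f''(v)-U_0\|_\infty\le\delta/2$.

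For large $n$, (5.4) holds as long as $\|\varphi_n-\varphi_0\|_\infty\le\delta_1$. Its left-hand side is at most $C\varepsilon^{-2}$, by (5.5) and Lemma 4.1. Hence there is a first time $t_n$ at which $\|\varphi_n(t_n)-\varphi_0\|_\infty=\delta_1$, and

$$t_n\le C\tau(1+|\ln\varepsilon|)\to0.$$

By the first assertion of Lemma 4.2, $t_n/\tau\to\infty$.

Let $Z$ be a window limit at $t_n$, and put $\zeta:=(Z,\chi)$. From (4.5), (5.4), (5.5), and weak lower semicontinuity, we get

$$Z(0)\ne0,\qquad\|Z(s)\|_\infty\le\delta_1,\qquad\sqrt c\,\|Z(s)\|\le|\zeta(s)|\qquad\text{for }s\le0.$$

By (3.1), we have $0\le h(\varphi_0,|Z|^2)-U_0\le\frac{c_1}8|Z|^2$. Thus, for $s\le0$,

$$|2\zeta'-\kappa\zeta|\le\frac{c_1}{8\sqrt c}\,\|Z\|_\infty^2\,|\zeta|\le\frac\kappa2|\zeta|.\tag{5.6}$$

It follows that $0<|\zeta(s)|\le Ce^{\kappa s/4}$. The inequality $\|Z\|_\infty\le C\|Z\|^{1/4}\|Z\|_W^{3/4}$ then yields $\|Z(s)\|_\infty^2\le Ce^{\kappa s/8}$. Returning to (5.6), we see that $e^{-\kappa s/2}\zeta(s)$ has a limit $\zeta_0\ne0$ as $s\to-\infty$. The equation is invariant under rotation, so we may assume that $\zeta_0>0$.

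The function $y(s):=e^{-\kappa s/2}\|Z(s)-\zeta(s)\chi\|$ is bounded for $s\le0$ and satisfies

$$2y'\le-\bigl(\kappa+\ell_2(\varphi_0)\bigr)y+Ce^{\kappa s/8}.$$

Since $\kappa+\ell_2(\varphi_0)>0$, we conclude that $y(s)\le Ce^{\kappa s/8}$. Therefore

$$e^{-\kappa s/2}Z(s)\to\zeta_0\chi\quad\text{in }H\text{ as }s\to-\infty.\tag{5.7}$$

Now let $X$ be either $\operatorname{Im}Z$ or $(\operatorname{Re}Z)^-$. Testing the imaginary or real part of (4.6) accordingly, and using $h\ge U_0$, we find that $e^{-\kappa s}\|X\|^2$ is nonincreasing on $\mathbb R$. By (5.7), it tends to zero at $-\infty$. Hence $X=0$, that is, $Z\ge0$.

Since $Z_-=0$ and $Z(0)\ne0$, we have $\mathcal E(\varphi_0,Z_+)<\mathcal E(\varphi_0,0)$. So $Z_+$ is a nonzero, nonnegative solution of (3.3), and $Z_+=\rho[\varphi_0]$ by Lemma 3.1. $\square$

### 5.3 Onset at later times

**Lemma 5.3.** *Let $\tau_n\ln n\to0$. There is a $\mathbb P$-null set, independent of the subsequence chosen in Section 4.2, such that the following holds for all $\omega$ outside it. If $u_n=u^\omega$ for all $n$, then every component that does not contain $0$ is active.*

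*Proof.* **Construction of the null set.** Let

$$\mathcal O:=\{v\in Y:\|v\|_\infty\le M_0+1,\ \ell(v)<0\}.$$

For $v\in\mathcal O$, we apply Lemma 5.1 with $U_0=G_0=f''(v)$ and $\psi_0=1$, which gives some $\delta>0$. We choose $\delta_v\in(0,1)$ so that $\|v'-v\|_\infty\le\delta_v$ implies

$$(1+|\Omega|^{1/2})\,\|f''(v')-f''(v)\|_\infty\le\delta.$$

By Lindelöf's theorem, countably many of the open balls $\{v':\|v'-v\|_\infty<\delta_v/2\}$ cover $\mathcal O$.

Fix one of their centers $v$ and an interval $J=[\xi_j,\xi_j+1/m]\subset(0,T)$, with $j,m\in\mathbb N$. Consider the closed set

$$\mathcal B_n:=\{\omega:\|\varphi_n^\omega(t)-v\|_\infty\le\delta_v\text{ for all }t\in J\}.$$

Let $\omega,\omega'\in\mathcal B_n$ differ exactly in the $j$-th coordinate, and put $d:=\varsigma2^{-j}(\omega_j-\omega_j')$. We denote differences of the two solutions by square brackets. By (1.3) and (2.4), $[w]=d\,(t-\xi_j)^+$. In particular, the two solutions coincide up to the time $\xi_j$.

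For $t=\xi_j+\tau s\in J$, we set

$$\psi:=1-\frac{[\varphi]}{\alpha d},\qquad\eta:=-\frac{\varepsilon\,\bigl([\mu]+d\,(t-\xi_j)\bigr)}{\alpha d},\qquad\Theta:=-\frac{[\Psi]}{\alpha d}.$$

A direct computation shows that this triple solves (5.3) with initial value $(1,0,0)$ and

$$G=U=\int_0^1f''\bigl(\varphi_n^{\omega'}+r[\varphi]\bigr)\,dr.$$

By Lemma 4.1, $\|\psi\|+\|\eta\|\le C/(\alpha|d|)$. For large $n$, Lemma 5.1 applies and $\alpha\ge\tau^3$. Taking $s=1/(m\tau)$ in (5.4), we obtain

$$|d|\le C\tau^{-3}e^{-\kappa/(4m\tau)}.$$

Thus all sections of $\mathcal B_n$ in the $j$-th direction are exponentially short, and Fubini's theorem gives

$$\mathbb P(\mathcal B_n)\le C_{v,j}\,\tau_n^{-3}e^{-\kappa/(4m\tau_n)}.$$

This is summable because $\tau_n\ln n\to0$. By the Borel–Cantelli lemma, almost every $\omega$ belongs to only finitely many $\mathcal B_n$, simultaneously for the countably many choices of $v$ and $J$. We fix such an $\omega$.

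**Activity.** Let $I$ be a component not containing $0$, and let $t_*\in I$. At the left endpoint of $I$ we have $\ell(\widehat\Phi)=0$, and hence $\ell_2(\widehat\Phi)>0$. We can therefore choose $v$ and $J\subset I\cap(0,t_*)$ as above such that

$$\ell_2(\widehat\Phi)>0\quad\text{and}\quad\|\widehat\Phi-v\|_\infty<\delta_v/2\qquad\text{on }J.$$

For large $n$, there is $t_n\in J$ with $\|\varphi_n(t_n)-v\|_\infty>\delta_v$. Along a subsequence, $t_n\to a\in J$, and there is a window limit $Z$ at $t_n$. By (4.5), $Z(0)\ne0$.

By Lemma 3.1, the solutions of (3.3) for $\widehat\Phi(a)$ are $0$ and the points of $\mathcal C(\widehat\Phi(a))$, and the latter have smaller energy. If $Z_+$ were $0$, then $Z$ would be independent of $s$, and thus zero. Hence $Z_+\in\mathcal C(\widehat\Phi(a))$. $\square$

## 6. Asymptotic analysis

### 6.1 Convergence of the state variables

We first show that the oscillations, once started, follow the ground state.

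**Lemma 6.1.** *Let $t_n\in[0,T]$ converge to $t_*\in(0,T^*]$. If $\ell(\widehat\Phi(t_*))\ge0$, or if $t_*$ lies in an active component, then $D_n(t_n)\to0$.*

*Proof.* In the first case, $\rho[\widehat\Phi(t_*)]=0$. So every window limit at $t_n$ vanishes by Lemma 4.2, and (5.1) gives the claim.

In the second case, suppose that $D_n(t_n)\ge\delta>0$ along a subsequence. Passing to a further one, we take $t_n^0\to a$ as in (5.2). The function $\rho[\widehat\Phi]$ has a positive lower bound on $\overline\Omega\times[a,t_*]$. After decreasing $\delta$, we therefore have the following property. If $t\in[a,t_*]$, $Z$ obeys the $W$-bound of Lemma 4.2, and $\operatorname{dist}_{V^*}(Z,\mathcal C(\widehat\Phi(t)))\le\delta$, then some rotation of $Z$ has positive real part.

Let $t_n'\in(t_n^0,t_n]$ be the first time after $t_n^0$ at which $D_n=\delta$. We may assume that $t_n'\to t'\in[a,t_*]$ and that there is a window limit $Z$ at $t_n'$. With $v:=\widehat\Phi(t')$, we have

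$$\operatorname{dist}_{V^*}(Z(0),\mathcal C(v))=\delta.\tag{6.1}$$

We may also assume that $(t_n'-t_n^0)/\tau\to S\in[0,\infty]$.

If $S<\infty$, then $Z(-S)\in\mathcal C(v)$ by (5.1). This point has minimal energy, so $Z$ is constant on $[-S,\infty)$ by (4.6). This contradicts (6.1).

If $S=\infty$, then $Z(s)$ stays within distance $\delta$ of $\mathcal C(v)$ for all $s\le0$, and so does $Z_-$. Lemma 3.1(ii) gives $Z_-\in\mathcal C(v)$. Hence $Z_-$ has minimal energy and $Z\equiv Z_-$, which again contradicts (6.1). $\square$

*Proof of Theorem 2.2.* **Identification of the limit.** Let $\Gamma_n(t)$ be the mean of $\tilde f'(\varphi_n)$ over the period $(t,t+2\pi\varepsilon\tau)$. Then $\Gamma_n\to\widehat\Gamma$ weakly star in $L^\infty(Q)$. Fix $t\in(0,T^*]$. By (4.5), every subsequence has a further one along which

$$\Gamma_n(t)\to g\bigl(\widehat\Phi(t),|Z(0)|^2\bigr)\ \text{ uniformly in }\Omega,\qquad|Z(0)|\le\rho[\widehat\Phi(t)].\tag{6.2}$$

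If $D_n(t)\to0$, then $|Z(0)|=\rho[\widehat\Phi(t)]$, and so $\Gamma_n(t)\to\Gamma(\widehat\Phi(t))$.

In case (b), all components are active by Lemmas 5.2 and 5.3. Lemma 6.1 then gives $\widehat\Gamma=\Gamma(\widehat\Phi)$ on $(0,T^*)$. From (4.4), (3.4), and (3.6), we infer that $\widehat\Phi=\Phi$ on $[0,T^*]$.

In case (a), let $t_1$ be the right endpoint of the component containing $0$, with $t_1:=0$ if $\ell(\varphi_0)\ge0$. The same argument gives $\widehat\Phi=\Phi$ on $[0,t_1]$ and $\widehat\Gamma=\Gamma(\Phi)$ on $(0,t_1)$.

If $t_1<T^*$, then $\ell(\Phi(t_1))\ge0$. By (2.3), $\rho[\Phi(t)]=0$ for all $t\ge t_1$. For $t\in(t_1,T^*]$, the relations (6.2) and (3.4) now yield

$$\limsup_{n\to\infty}\|\Gamma_n(t)-\Gamma(\Phi(t))\|\le C\|\widehat\Phi(t)-\Phi(t)\|+C\|\rho[\widehat\Phi(t)]^2\|\le C\|\widehat\Phi(t)-\Phi(t)\|.$$

Weak lower semicontinuity and Fatou's lemma give

$$\int_0^t\|\widehat\Gamma-\Gamma(\Phi)\|^2\le C\int_0^t\|\widehat\Phi-\Phi\|^2.$$

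By (3.6) and Gronwall's lemma, we again have $\widehat\Phi=\Phi$ on $[0,T^*]$. In view of (2.3), no other component exists.

In both cases, $\|\widehat\Phi\|_\infty\le M_0$ on $[0,T^*]$. Hence $T^*=T$, and all components are active.

**Removal of the truncation.** We apply Lemma 4.2 at times $t_n$ where $\|\varphi_n(t)\|_\infty$ attains its maximum on $[0,T]$. Since $|Z|\le\rho[v]$, this proves (2.8). In particular, $|\varphi_n|\le M$ in $\overline Q$ for large $n$. By uniqueness, $\varphi_n$ is then the solution of the original system.

**Conclusion of the proof.** The first limit in (2.5) has been shown. The second follows from $\mu_n=\tau\partial_t\varphi_n+N_n$.

By Lemma 6.1, $D_n\to0$ uniformly on $[t_0,T]$. We choose $\theta_n(t)$ so that $D_n(t)=\|z_n(t)-e^{-i\theta_n(t)}\rho(t)\|_{V^*}$. Taking real and imaginary parts, and using $\Psi_n\to\Phi$ and the bounds in $W$, we obtain (2.6).

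By (4.5), the mean of $B(\varphi_n)$ over $(t,t+2\pi\varepsilon\tau)$ converges to $\mathcal M[B(\Phi(t)+\rho(t)\cos\theta)]$ for every $t>0$. This gives (2.7).

All limits are independent of the subsequence chosen in Section 4.2. The assertions therefore hold for the whole sequence. $\square$

### 6.2 Comparison with the Cahn–Hilliard equation

*Proof of Theorem 2.3.* (i) We use the argument of Casten and Holland [3] and Matano [17]. In a convex domain, $\int_\Omega|D^2v|^2\le\int_\Omega|\Delta v|^2$ for all $v\in W$; see [14, Sect. 3.1]. Hence

$$\sum_{i=1}^3\int_\Omega\bigl(|\nabla\partial_i\varphi_0|^2+f''(\varphi_0)|\partial_i\varphi_0|^2\bigr)\le\mathcal D(\varphi_0)\le0.$$

If $\ell(\varphi_0)\ge0$, every $\partial_i\varphi_0$ must be a multiple of the positive eigenfunction $\chi$. Thus $\nabla\varphi_0=\chi\mathbf c$ with a constant vector $\mathbf c$. The boundary condition forces $\mathbf c\cdot\mathbf n=0$ on $\partial\Omega$, so $\mathbf c=0$. This is impossible, since $\varphi_0$ is not constant.

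(ii) If $\Phi$ solved both (1.6) and (1.7) on $(0,t_0)$, then $\rho^2\Phi$ would be constant in space there. By continuity, the same would hold at $t=0$. But $\rho[\varphi_0]>0$ and $\varphi_0$ changes sign.

(iii) Testing the Euler–Lagrange equation of $v_*$ by $Av_*$ gives $\mathcal D(v_*)=0$. By (i) and Lemma 3.1, $\mathcal F(v_*)<E(v_*)$. Hence $\mathcal F(\varphi_0)<E(v_*)$ for $\varphi_0$ close to $v_*$. Since the mean value of $\Phi$ is conserved,

$$\mathcal F(\Phi(t))\le\mathcal F(\varphi_0)<E(v_*)\le E(\Phi(t)).$$

By Lemma 3.1, this implies $\ell(\Phi(t))<0$. $\square$

### 6.3 Convergence of optimal controls

We turn to the control problem of [6] without the terminal cost. Let

$$\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):\underline u\le u\le\overline u\}\subset\mathcal U_R$$

be nonempty. Let $b_1\ge0$, $b_3>0$, and $\varphi_Q\in L^2(Q)$, and let $\mathcal G:L^2(Q)\to[0,\infty)$ be convex and continuous. We put

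$$\mathcal J(\varphi,u):=\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_3}2\iint_Q|u|^2+\mathcal G(u).$$

Let $\mathcal J_n(u)$ be the value of $\mathcal J$ on the solution of (1.1)–(1.5) for $\alpha_n,\tau_n,u$. By [6, Thm. 4.1], $\mathcal J_n$ has a minimizer $u_n$ in $\mathcal U_{\rm ad}$. With $\Phi$ denoting the solution of (2.2) for $u$, the effective cost is

$$\mathcal J_0(u):=\mathcal J(\Phi,u)+\frac{b_1}4\iint_Q\rho[\Phi]^2.$$

**Theorem 6.2.** *Assume (A1)–(A4), and suppose that (2.3) holds for every $u\in\mathcal U_{\rm ad}$. Then $\min_{\mathcal U_{\rm ad}}\mathcal J_n\to\min_{\mathcal U_{\rm ad}}\mathcal J_0$. Every subsequence of $\{u_n\}$ has a further one that converges strongly in $L^2(Q)$ to a minimizer of $\mathcal J_0$.*

*Proof.* Along a subsequence, $u_n\to u\in\mathcal U_{\rm ad}$ weakly star. By (2.7) with $B(r)=r$ and $B(r)=r^2$,

$$\iint_Q|\varphi_n-\varphi_Q|^2\to\iint_Q\Bigl(|\Phi-\varphi_Q|^2+\frac12\rho^2\Bigr).$$

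The corresponding limit holds for any fixed control $u'\in\mathcal U_{\rm ad}$. The other two terms of the cost are weakly lower semicontinuous. Hence

$$\mathcal J_0(u)\le\liminf_{n\to\infty}\mathcal J_n(u_n)\le\limsup_{n\to\infty}\mathcal J_n(u_n)\le\lim_{n\to\infty}\mathcal J_n(u')=\mathcal J_0(u').$$

So $u$ is optimal. The choice $u'=u$ shows that the minimal costs converge. It also shows that $\|u_n\|_{L^2(Q)}\to\|u\|_{L^2(Q)}$, which gives strong convergence. $\square$

In this range of parameters, the limiting control problem therefore differs from the Cahn–Hilliard one in two respects. Its state equation is (2.2), and its cost contains an additional term for the oscillations.
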